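# Recursive Curation Is Gradual Nash Bargaining: The Alignment Game for Long Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the alignment game, curators with conflicting rewards take turns filtering a generative model's samples by Bradley–Terry selection, and the model is refitted to the survivors. We compute the compromise that this loop reaches when refitting is exact and outputs are long, for any number of curators and any fixed pool sizes $K_i\ge2$. The base model may be any primitive finite-state Markov source of $n$ tokens, with additive non-lattice rewards. As $n\to\infty$, the reward per token after $\tau n$ rounds follows the gradual Nash bargaining equation $\partial_iI(x)\,\dot x_i=\log K_i$ until it meets the boundary of the feasible set. Here $I$ is the rate function of the base model. Throughout this period the model agrees, to leading order in relative entropy, with the KL-regularized optimum of an explicit weighted reward. Neither the order of the curators nor their temperatures affect the limit. For nondegenerate Gaussian rewards, the rescaled outcome converges to the Nash bargaining solution with weights $\log K_i$.

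## 1 Introduction

A generative model that is retrained on curated samples of itself comes to optimize its curator's reward (Ferbach et al., 2024). *The Alignment Game* (Anonymous, n.d.; see also Falahati et al., 2025) asks what happens when an Owner and a Public curate in sequence and disagree. It argues that the Owner, who moves first, controls the outcome, and that alignment, diversity and stability are incompatible. Behind these claims lies a quantitative question: how much does each party obtain, and at what cost in diversity?

Earlier work answers neighbouring questions. Zhao et al. (2025) study convergence under heterogeneous curation in a single stage. Falahati et al. (2026) draw one curator at random for each selection. With large pools and well-separated reward basins, they identify the limiting mixture weight as a Nash bargaining solution. For a single reward and long outputs, best-of-$N$ sampling is asymptotically the KL-regularized optimum, both for memoryless sources (Yang et al., 2024) and for sources with memory (Balasundaram and Rameshwar, 2026). With two noiseless curators and pools of size two, the loop is backward induction in a random game tree. Arieli and Babichenko (2016) show that on a compact convex payoff set it concentrates at an efficient point, which they characterize as a limit of quantiles. To our knowledge, no formula was known for the compromise reached by sequential finite-pool curators with general conflicting rewards.

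Our main contribution is such a formula for long outputs. In each round, curator $i$ spends $\log K_i$ nats of relative entropy on raising its own reward, while the other rewards stay fixed to leading order. The resulting trajectory is the weighted form of the gradual bargaining solution that O'Neill et al. (2004) derived from axioms. Its initial direction is the weighted Nash solution (Nash, 1950; Kalai, 1977). This extends the equivalence between selection and KL-regularized alignment to any number of conflicting, noisy curators, and it determines the reward weights that they implicitly agree on.

Our second contribution concerns power. In the regimes we treat, moving first confers no leading-order advantage, but misreporting can. When two rewards are positively correlated and in the Gaussian regime, either party can divert the other's whole selection budget to its own objective.

## 2 Mathematical Framework

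There are $m$ curators. Curator $i$ has a reward $r_i:\mathcal X\to\mathbb R$, a pool size $K_i\ge2$ and a temperature $\sigma_i\in[0,\infty)$. Put
$$w_i=\log K_i,\qquad W=\sum_iw_i,\qquad N=e^W.$$
We write $X=(r_1,\dots,r_m)$ for the reward vector of a random output. Adding constants to rewards does not affect selection, so we take $X$ to have mean zero under the base model $p_0$. Vector inequalities are coordinatewise.

**Definition 1 (Win Probability).** For a law $\rho$ on $\mathbb R$, let
$$h^\rho_{K,\sigma}(u)=\mathbb E_{Y_1,\dots,Y_{K-1}\sim\rho}\left[\frac{e^{u/\sigma}}{e^{u/\sigma}+\sum_je^{Y_j/\sigma}}\right].\tag{1}$$
At $\sigma=0$ we take the limit, which is best-of-$K$ selection with uniform tie-breaking.

**Definition 2 (KL-Regularized Optimum).** For $\lambda\in\mathbb R^m$, let $\pi_\lambda\propto e^{\langle\lambda,X\rangle}p_0$. This model maximizes $\mathbb E_p\langle\lambda,X\rangle-\mathrm{KL}(p\|p_0)$.

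**Assumption 1 (Long Outputs).** The base model and rewards depend on a length $n$, while $m$, $K_i$ and $\sigma_i$ are fixed.

(i) The functions $\Lambda_n(\lambda)=n^{-1}\log\mathbb E_{p_0}e^{\langle\lambda,X\rangle}$ are finite. They converge in $C^2$ on compact sets to a smooth function $\Lambda$ with positive definite Hessian.

(ii) For every $B$ there are $c,C>0$ such that $|\mathbb E_{\pi_\lambda}e^{\mathrm i\langle\omega,X\rangle}|\le Ce^{-cn|\omega|^2}$ whenever $|\lambda|,|\omega|\le B$.

These conditions hold for primitive finite-state Markov sources with additive non-lattice rewards (Appendix A.5). Such sources include softmax language models with a fixed context window.

Let $I$ be the Legendre transform of $\Lambda$. The set $\Omega=\nabla\Lambda(\mathbb R^m)$ is open and convex, and $\nabla I$ is the inverse of $\nabla\Lambda$ on it. The value $I(x)$ is the least relative entropy per token needed to obtain mean reward $x$ per token. Put $\Sigma=\nabla^2\Lambda(0)$ and $A=\Sigma^{-1}$.

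**Definition 3 (Nash Point).** The Nash point $z$ maximizes $\prod_iz_i^{w_i}$ over $\{z>0:\frac12z^\top Az\le W\}$. Equivalently, it is the unique positive solution of
$$z_i(Az)_i=2w_i,\qquad i=1,\dots,m.\tag{2}$$

**Definition 4 (Bargaining Path).** The bargaining path is the maximal continuous curve $x:[0,\tau^*)\to\Omega$ with $x(0)=0$ such that, for $\tau>0$,
$$\lambda(\tau):=\nabla I(x(\tau))>0,\qquad\lambda_i(\tau)\,\dot x_i(\tau)=w_i.\tag{3}$$

Lemma 2 proves existence and uniqueness. At each instant, $\dot x$ maximizes $\prod_i\dot x_i^{w_i}$ among positive increments that cost $W$ nats.

## 3 Problem Definition

Round $t$ turns the model $p_t$ into $p_{t+1}$. The curators act in the order $1,\dots,m$, and each performs one step:

1. **Sampling.** Curator $i$ draws $K_i$ independent outputs from the current model $p$.
2. **Selection.** It keeps one, with probability proportional to $e^{r_i/\sigma_i}$.
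3. **Refitting.** The model becomes the law of the survivor, namely $K_i\,h^\rho_{K_i,\sigma_i}(X_i)\,p$, where $\rho$ is the law of $X_i$ under $p$.

For $m=2$ and $\sigma_1=\sigma_2=1$, this is recursion (11) of *The Alignment Game*. Let $g_{i,t}$ be the product of the win probabilities of curator $i$ over the first $t$ rounds. It is a nondecreasing function with values in $[0,1]$, and
$$p_t=N^t\prod_ig_{i,t}(X_i)\;p_0.\tag{4}$$

**Remark 1.** With infinite pools and positive temperatures, $p_t$ would be $\pi_\lambda$ with $\lambda_i=t/\sigma_i$. Influence would then be set by the temperatures. Our results show that finite pools give a different answer.

## 4 Theoretical Analysis

**Theorem 1 (Gaussian Rewards: Nash Bargaining).** *Suppose $X\sim\mathcal N(0,\Sigma)$ under $p_0$, with $\Sigma$ positive definite. As $t\to\infty$:*

*(i) Outcome:* $\mathbb E_{p_t}|X-\sqrt t\,z|=o(\sqrt t)$.

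*(ii) Optimality:* $\mathrm{KL}(p_t\|p_0)=Wt-o(t)$ *and* $\mathrm{KL}(p_t\|\pi_{\sqrt tAz})=o(t)$.

For example, take two curators with pool size $K$, unit variances and correlation $\varrho\in(-1,1)$. Each gains $(1+o(1))\sqrt{2(1+\varrho)\,t\log K}$.

**Long outputs.** After order $n$ rounds, the loop has moved far beyond the range of the central limit theorem. Our main result covers this range as well.

**Theorem 2 (Long Outputs: Gradual Nash Bargaining).** *Suppose Assumption 1 holds, and fix $\tau_1<\tau^*$. Let $n\to\infty$ and $t=t_n\to\infty$ with $t\le\tau_1n$. Then:*

*(i) Outcome:* $\mathbb E_{p_t}|X-n\,x(t/n)|=o(\sqrt{nt})$. *If $t=o(n)$, then $X/\sqrt{nt}\to z$ in mean.*

*(ii) Optimality:* $\mathrm{KL}(p_t\|p_0)=Wt-o(t)$ *and* $\mathrm{KL}(p_t\|\pi_{\lambda(t/n)})=o(t)$.

Each coordinate of $n\,x(t/n)$ has order $\sqrt{nt}$, so (i) gives every curator's gain with vanishing relative error. Equation (3) involves neither the temperatures nor the order of play.

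Part (ii) says that conflict wastes nothing at leading order: the model lies on the optimal reward–KL frontier. It also gives the cost in diversity. If $p_0$ is uniform on a finite set, the entropy falls by $W$ nats per round on average, whatever the degree of conflict.

The mechanism is as follows. Past selections build a soft lower barrier in each reward, and the model concentrates in the corner formed by these barriers. Near that corner, $p_0$ is locally proportional to $e^{-\langle\lambda,X\rangle}$, which is a product. The rewards therefore decouple, and curator $i$ advances its barrier by about $w_i/\lambda_i$ per round. The proof shows that this state forms and then persists for order $n$ rounds.

**The final compromise.** For finite output spaces, the path reaches the boundary of $\Omega$ in finite time.

**Theorem 3 (Finite Output Spaces: Location of the Collapse).** *Suppose Assumption 1 holds, $|X|\le C_0n$, and every output has base probability at least $e^{-C_0n}$.*

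*(i) Endpoint: $\tau^*<\infty$, the limit $x^*=\lim_{\tau\uparrow\tau^*}x(\tau)$ exists, and $x^*$ maximizes a nonzero nonnegative linear functional on $\overline\Omega$.*

*(ii) Persistence: Suppose also that $x^*$ is Pareto efficient in $\overline\Omega$. Then $\mathbb E_{p_t}|X/n-x^*|\to0$ as $n\to\infty$, whenever $\liminf t/n\ge\tau^*$ and $t=o(n^2)$. If all temperatures are zero, the restriction $t=o(n^2)$ is unnecessary.*

For i.i.d. tokens from a finite alphabet of at least $m+2$ letters, all these hypotheses hold for almost every assignment of token rewards (Appendix A.5).

**Strategic curation.** Rescaling a reward only changes a temperature, so it has no leading-order effect. Changing its direction does.

**Corollary 4 (Misreporting: Capture of the Budget).** *Let there be two curators, $O$ and $P$, and let $\Sigma$ have unit diagonal and correlation $\varrho\in(0,1)$. Work in the setting of Theorem 1, or of Theorem 2 with $t=o(n)$. Suppose the Public is sincere and the Owner curates with*
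$$r_O'=r_O-\frac{w_P}{\varrho W}\,r_P.$$
*Then the rescaled true rewards converge to $\sqrt{2W}\,(1,\varrho)$. This is the Owner's best point in the ellipsoid of Definition 3, and it is strictly better for the Owner than $z$.*

This holds in either order of play, even when the Owner compares two samples and the Public compares many.

## 5 Conclusion

For long outputs, sequential curation follows a classical bargaining rule. The resource being divided is relative entropy from the base model, and bargaining power is the logarithm of the pool size. Our results are asymptotic and assume exact refitting on the latest curated data. They do not cover finite training sets, accumulating data, lattice-valued rewards, or $t\to\infty$ at fixed $n$ on a finite output space at positive temperature.

## References

Anonymous. The alignment game: The inevitable conflict of values for shaping the future of generative models. Manuscript, n.d.

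I. Arieli and Y. Babichenko. Random extensive form games. *Journal of Economic Theory*, 166:517–535, 2016.

R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Annals of Mathematical Statistics*, 31, 1960.

H. Balasundaram and V. A. Rameshwar. The asymptotics of language model alignment with memory. arXiv:2610.01828, 2026.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

L. Breiman. *Probability*. Addison-Wesley, 1968.

A. Falahati, M. Mohammadi Amiri, K. Larson, and L. Golab. The alignment game: A theory of long-horizon alignment through recursive curation. arXiv:2511.12804, 2025.

A. Falahati, M. Mohammadi Amiri, K. Larson, and L. Golab. Curated synthetic data doesn't have to collapse. arXiv:2605.07724, 2026.

D. Ferbach, Q. Bertrand, A. J. Bose, and G. Gidel. Self-consuming generative models with curated data provably optimize human preferences. arXiv:2407.09499, 2024.

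H. Hennion and L. Hervé. *Limit Theorems for Markov Chains and Stochastic Properties of Dynamical Systems by Quasi-Compactness*. Springer, 2001.

E. Kalai. Nonsymmetric Nash solutions and replications of 2-person bargaining. *International Journal of Game Theory*, 6, 1977.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

J. Nash. The bargaining problem. *Econometrica*, 18, 1950.

B. O'Neill, D. Samet, Z. Wiener, and E. Winter. Bargaining with an agenda. *Games and Economic Behavior*, 48, 2004.

J. Q. Yang, S. Salamatian, Z. Sun, A. T. Suresh, and A. Beirami. Asymptotics of language model alignment. arXiv:2404.01730, 2024.

H. Zhao, J. Fu, and T. Pham. Convergence and stability analysis of self-consuming generative models with heterogeneous human curation. arXiv:2511.09002, 2025.

## A Proofs

Positive constants $c,C$ may change between lines. They depend only on the fixed data unless stated otherwise.

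### A.1 Selection Estimates and the Bargaining Path

Let $F$ be the distribution function of $\rho$, let $h=h^\rho_{K,\sigma}$, and let $F^+$ be the distribution function of the survivor's reward. For $d>0$, with the convention $e^{-d/0}=0$,
$$\begin{aligned}h(v-d)&\le F(v)+e^{-d/\sigma},\\1-h(v+d)&\le K\big(1-F(v)+e^{-d/\sigma}\big),\\F^+(v-d)&\le F(v)^K+Ke^{-d/\sigma}.\end{aligned}\tag{5}$$
Each bound follows by splitting according to whether the relevant candidates lie at or below $v$. The integrand in (1) is monotone in each rival and lies in $[0,1]$. Replacing rivals one at a time gives
$$\|h^\rho_{K,\sigma}-h^{\rho'}_{K,\sigma}\|_\infty\le K\|F-F'\|_\infty.\tag{6}$$
Within a round, each distribution is at most $N$ times any earlier one. If $\sigma_i=0$, then $F^+=F^K\le F^2$ at the step of curator $i$. In that case the distribution function $F_t$ of $X_i$ under $p_t$ satisfies
$$F_{t+1}\le N^3F_t^2.\tag{7}$$

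For $0\le\varepsilon\le\frac12$, an *$\varepsilon$-path* is a continuous nondecreasing curve $y$ in $\Omega$ such that $\mu=\nabla I(y)\ge0$ and, as measures,
$$\mu_i\,dy_i=w_i\theta_i(\tau)\,d\tau\quad\text{with }|\theta_i-1|\le\varepsilon.$$

**Lemma 1 (Stability).** *Let $x$ be a $0$-path and $y$ an $\varepsilon$-path, both starting at time $\tau_0\ge0$ and lying in a compact convex set $\mathcal K\subset\Omega$. There is a constant $C_{\mathcal K}\ge1$ such that*
$$|x(\tau)-y(\tau)|^2\le C_{\mathcal K}\big(|x(\tau_0)-y(\tau_0)|^2+\varepsilon^2\tau\big).$$

*Proof.* Put $\lambda=\nabla I(x)$. The defining identities show that $\lambda_i,\mu_i>0$ almost everywhere, that $dx_i\ge(w_i/\lambda_i)\,d\tau$, and that $dy_i\ge(w_i\theta_i/\mu_i)\,d\tau$. By the AM–GM inequality,
$$(\mu_i-\lambda_i)(dy_i-dx_i)\le w_i\Big(1+\theta_i-\frac{\mu_i}{\lambda_i}-\frac{\theta_i\lambda_i}{\mu_i}\Big)d\tau\le w_i\varepsilon^2\,d\tau.\tag{8}$$
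Let $\delta=y-x$ and $\bar A=\int_0^1\nabla^2I(x+s\delta)\,ds$, so that $\mu-\lambda=\bar A\delta$. The function $Q=\delta^\top\bar A\delta$ is comparable to $|\delta|^2$, and
$$dQ=2\langle\mu-\lambda,d\delta\rangle+\delta^\top(d\bar A)\delta\le2W\varepsilon^2d\tau+CQ\sum_i(dx_i+dy_i).$$
The measure $\sum_i(dx_i+dy_i)$ is atomless, and its mass is bounded in terms of $\mathcal K$. Gronwall's inequality finishes the proof. □

**Lemma 2 (The Path).** *The bargaining path exists and is unique. It satisfies $I(x(\tau))=W\tau$, and $x(\tau)/\sqrt\tau\to z$ as $\tau\downarrow0$. If $\tau^*<\infty$, then $\lambda(\tau)$ is unbounded.*

*Proof.* Along any solution of (3),
$$\frac d{d\tau}I(x)=W,\qquad\frac d{d\tau}\sum_iw_i\log\lambda_i=\dot x^\top\nabla^2I(x)\,\dot x\ge0.$$
So a solution that starts with $\lambda>0$ can be continued for as long as $\lambda$ stays bounded.

Start from $\lambda=(\eta,\dots,\eta)$ with $\eta$ small. Small sublevel sets of $I$ are compact in $\Omega$, so these solutions exist on a common interval. By Lemma 1, they converge uniformly as $\eta\downarrow0$ to a $0$-path from the origin. This limit has $\lambda>0$ at almost every time, and it solves (3) from any such time onward. Extending it maximally proves existence, and Lemma 1 gives uniqueness.

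Finally, let $y=\sqrt\tau z$ and $\mu=Ay$. By (2), $\mu_i\,dy_i=w_i\,d\tau$, so (8) holds with $\varepsilon=0$. Since $I(x)=W\tau$, we have $|x|=O(\sqrt\tau)$ and $\lambda-Ax=O(\tau)$. Thus $\delta=y-x$ satisfies $d(\delta^\top A\delta)\le C\tau\sum_i(dx_i+dy_i)$, which gives $|\delta|^2=O(\tau^{3/2})$. □

### A.2 Gaussian Rewards

In this subsection, $k$ counts individual steps. Let $q_k$ be the density of $X$ after $k$ steps, let $b_k$ be its mean, and put $\lambda_k=Ab_k$. Let $s_{i,k}$ be the standard deviation of $X_i$, and put $s_k=\max_is_{i,k}$. Fix a curator $i$, and call its steps *own steps*. Write $\rho_k$ for the density of $X_i$ and $g_k$ for the product of this curator's win probabilities so far.

By Prékopa's theorem, marginals and convolutions preserve log-concavity. For $\sigma>0$,
$$h(u)=\mathbb E\big[\widetilde F(u+\sigma G)^{K-1}\big],$$
where $G,G'$ are independent standard Gumbel variables and $\widetilde F$ is the distribution function of $Y+\sigma G'$. For $\sigma=0$, we have $h=F^{K-1}$. By induction, all win probabilities are positive, smooth and log-concave. We use three consequences.

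**(G1)** The Brascamp–Lieb (1976) inequality bounds by $\Sigma$ the covariance of any law with a log-concave density relative to $\mathcal N(0,\Sigma)$. Applied to $q_k$ and its exponential tilts, it gives
$$s_k\le C,\qquad\mathbb E_ke^{\langle\theta,X-b_k\rangle}\le e^{\theta^\top\Sigma\theta/2}.$$
For $l\ge k$ we have $q_l\le N^{l-k}q_k$. Jensen's inequality and optimization over $\theta$ then give
$$|b_l-b_k|\le C\sqrt{l-k}.\tag{9}$$
The bound $q_{k+1}\le Nq_k$ also gives $s_{i,k+1}\le Cs_{i,k}$ and $|b_{k+1}-b_k|\le Cs_k$.

**(G2)** A log-concave density on $\mathbb R$ with mean $b$ and standard deviation $s$ is at most $1/s$. It is at least $c/s$ on $[b-s/9,b+s/9]$. It has mass at most $e^{1-v}$ outside $[b-vs,b+vs]$ (Lovász and Vempala, 2007, Section 5).

**(G3)** Write $\rho_k=g_ke^{-\psi_k}$, and put $S=-\sum_{j\ne i}A_{ij}X_j$. Differentiation gives
$$\psi_k'(u)=\mathbb E_k[(AX)_i\mid X_i=u],\qquad\psi_k''(u)=A_{ii}-\operatorname{Var}_k(S\mid X_i=u).$$
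The form $x^\top Ax-x_i^2/\Sigma_{ii}$ is convex, so Prékopa's theorem gives $\psi_k''\ge1/\Sigma_{ii}$. Put $\Gamma_k=\mathbb E_k\psi_k(X_i)$. Since $\psi_k''$ is bounded and $\mathbb E_k\psi_k'(X_i)=\lambda_{i,k}$,
$$\psi_k(u)=\Gamma_k+\lambda_{i,k}(u-b_{i,k})+O\big(s_{i,k}^2+(u-b_{i,k})^2\big).\tag{10}$$
Since $\int\rho_k'=0$, we also have
$$\lambda_{i,k}=\mathbb E_k(\log g_k)'(X_i)\ge0.\tag{11}$$

**Lemma 3 (Few Wide Steps).** *For each $\varepsilon>0$, the number of $k\le T$ with $s_k\ge\varepsilon$ is $O_\varepsilon(\sqrt T)$. In particular, $\sum_{k\le T}s_k^2=o(T)$.*

*Proof.* Since $s_{i,k+1}\le Cs_{i,k}$, it suffices to count, for each $i$ and $\varepsilon$, the own steps with $s_{i,k}\ge\varepsilon$. Put $\delta=\varepsilon/36$. Assign each such step to a point $a\in\delta\mathbb Z$ within $\delta$ of $b_{i,k}$. Define
$$\kappa_a(f)=2\log f(a)-\log f(a-\delta)-\log f(a+\delta).$$
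This quantity is additive over products and nonnegative on log-concave functions. At a step assigned to $a$, convexity of $\psi_k$ and (G2) give $\kappa_a(g_k)\le\kappa_a(\rho_k)\le C$.

We claim that the win probability at such a step satisfies $\kappa_a(h)\ge c_\varepsilon>0$. Otherwise, take a sequence of steps with $\kappa_a(h)\to0$ and centre their marginals. On $(-4\delta,4\delta)$, the log-densities are uniformly bounded and uniformly strongly concave. Along a subsequence, the laws converge weakly and the log-densities converge locally uniformly on that interval to a strongly concave function. The win probabilities converge uniformly on $[-2\delta,2\delta]$ to the win probability $h_\infty$ of the limit law, which is positive there. Hence $\log h_\infty$ is affine on some interval.

If $\sigma_i=0$, the limiting density is then log-affine on that interval, contradicting strong concavity. If $\sigma_i>0$, then $h_\infty$ is real analytic by (1), so $\log h_\infty$ is affine on $\mathbb R$. This is impossible because $h_\infty$ increases from $0$ to $1$. The claim follows.

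Each grid point is therefore assigned $O_\varepsilon(1)$ steps. By (9), only $O_\varepsilon(\sqrt T)$ grid points occur. □

**Lemma 4 (One Step).** *Put $\Delta_k=b_{i,k+1}-b_{i,k}$. At an own step, $\Delta_k\ge cs_{i,k}^2$. At any other step, $|\Delta_k|\le Cs_{i,k}^2s_k$. In both cases,*
$$\Gamma_{k+1}-\Gamma_k=\lambda_{i,k}\Delta_k-w_i\mathbf 1\{\text{own step}\}+O(s_k^2).\tag{12}$$

*Proof.* At an own step,
$$\Delta_k=\tfrac12K_i\,\mathbb E\big[(Y-Y')(h(Y)-h(Y'))\big]$$
for independent $Y,Y'\sim\rho_k$. We have $h'\ge c$ within $s_{i,k}/18$ of the mean. For $\sigma_i=0$, this follows from (G2) and $s_k\le C$. For $\sigma_i>0$, differentiate (1) and note that with probability at least $\frac12$ all rivals lie within $C$ of the mean. Restricting $Y,Y'$ to this interval gives $\Delta_k\ge cs_{i,k}^2$. Moreover, $\psi_{k+1}=\psi_k-w_i$.

At a step of curator $j\ne i$, we have $\rho_{k+1}=\Phi\rho_k$, where $\Phi(u)=\mathbb E_k[K_jh(X_j)\mid X_i=u]$. Since $\operatorname{Var}_k S\le Cs_k^2$, there is a point $u_0$ within $2s_{i,k}$ of $b_{i,k}$ with $\operatorname{Var}_k(S\mid X_i=u_0)\le Cs_k^2$.

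The conditional law of the other coordinates at $u$ is the tilt by $e^{(u-u_0)S}$ of their conditional law at $u_0$. Under the latter, $S$ is log-concave or constant. When $s_k|u-u_0|$ is small, the tail bound in (G2) shows that the two laws are within $Cs_k|u-u_0|$ in total variation. Otherwise this bound is trivial. Hence
$$\operatorname{Var}_k\Phi(X_i)\le Cs_k^2s_{i,k}^2.$$
This bounds $\Delta_k=\operatorname{Cov}_k(X_i,\Phi(X_i))$ as claimed. Moreover, $\psi_{k+1}=\psi_k-\log\Phi$ and $0\le\mathbb E_{k+1}\log\Phi(X_i)\le\operatorname{Var}_k\Phi(X_i)$.

In both cases, integrating (10) against $\rho_{k+1}\le N\rho_k$ gives (12). □

**Lemma 5 (Variation and Backtracking).** *For $T,k\ge1$,*
$$\sum_{l<T}|\Delta_l|\le C\sqrt T,\qquad\max_{l\le k}b_{i,l}\le b_{i,k}+Ck^{1/4},\qquad|\Gamma_k|\le Ck^{3/4}.$$

*Proof.* Divide time into cycles of $m$ steps, each beginning with an own step. Suppose $s_k$ is below a small constant at the start of a cycle. By Lemma 4, the other steps then move $b_i$ by at most half the gain at the own step. The variation over the cycle is thus at most three times its net gain. By Lemma 3 there are $O(\sqrt T)$ other cycles, each with bounded variation. Together with (9), this proves the first bound.

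By (5) and (G1), there is a constant $d_0$ such that at every own step $l$,
$$h_l(b_{i,l}-d_0)\le\tfrac14,\qquad h_l(b_{i,l}+d_0)\ge\tfrac34.$$
We may take $d_0\ge2\sup_ks_k$. By concavity, $(\log h_l)'\ge c$ to the left of $b_{i,l}-d_0$. Each own step $l<k$ with $b_{i,l}\ge b_{i,k}+2d_0$ therefore contributes at least $c/2$ to (11). Since $\lambda_{i,k}\le C\sqrt k$, there are at most $C\sqrt k$ such steps.

Now suppose $b_{i,l}=b_{i,k}+d$ with $l<k$ and $d$ large. By (9), the mean stays above $b_{i,k}+d/2$ for the next $cd^2$ steps, all of which must precede $k$. Hence $d^2\le C\sqrt k$, which is the second bound.

Since $g_k\le1$, the number $\Gamma_k$ is at most the differential entropy of $\rho_k$, which is at most $C$. For the lower bound, take $d=C'k^{1/4}$ with $C'$ large. The second bound, (5) and (G1) give $1-h_l(b_{i,k}+d)\le Ce^{-ck^{1/4}}$ at every earlier own step. So $g_k(b_{i,k}+d)\ge\frac12$ for large $k$. Integrating $\rho_k$ over $[b_{i,k}+d,\,b_{i,k}+d+1]$ and using (10) gives
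$$1\ge\tfrac12\exp(-\Gamma_k-Ck^{3/4}).\qquad□$$

**Proof of Theorem 1.** Summing (12) and using Lemmas 3 and 5 gives
$$\sum_{k<mt}\lambda_{i,k}\Delta_k=w_it+o(t).$$
Let $y^T$ be the polygonal path on $[0,1]$ with value $b_k/\sqrt T$ at time $k/(mT)$. These paths are equicontinuous by (9), and they have uniformly bounded variation by Lemma 5. Since $\sum_{k\le mT}|b_{k+1}-b_k|^2=o(T)$,
$$\int_0^\tau(Ay^T)_i\,dy_i^T=w_i\tau+o(1).$$
The integrals converge along any uniformly convergent subsequence. The limit $y$ is nondecreasing by Lemma 5, and $Ay\ge0$ by (11). So $y$ is a $0$-path from the origin for $I(x)=\frac12x^\top Ax$. By Lemma 1, $y(\tau)=\sqrt\tau z$. Since $s_k\le C$, part (i) follows.

For (ii), we argue as Yang et al. (2024) do for one reward. By (4), $\mathrm{KL}(p_t\|p_0)\le Wt$. Also,
$$0\le\mathrm{KL}(p_t\|\pi_\lambda)=\mathrm{KL}(p_t\|p_0)-\langle\lambda,\mathbb E_{p_t}X\rangle+\log\mathbb E_{p_0}e^{\langle\lambda,X\rangle}.\tag{13}$$
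For $\lambda=\sqrt tAz$, the last two terms sum to $-Wt+o(t)$. Both assertions follow. □

### A.3 Long Outputs

Log-concavity is no longer available. We use the Gaussian loop to enter a regular state, and then show that the state reproduces itself. Indices now count rounds.

An *anchor* is a pair $(b,\lambda)$ with $\lambda>0$ and $b=n\nabla\Lambda_n(\lambda)$. It defines local coordinates $U_i=\lambda_i(X_i-b_i)$ and, at round $t$, the *profiles*
$$\gamma_i(u)=g_{i,t}(b_i+u/\lambda_i).$$
A nondecreasing function $\gamma:\mathbb R\to[0,1]$ is *$(\eta,D)$-regular*, where $D\ge1$, if
$$\gamma(0)\ge\eta\qquad\text{and}\qquad\gamma(u)\le De^{2u}\ \text{ for all }u.$$

Let $\mathcal K\subset\Omega$ be any compact convex set containing $0$. By Assumption 1(i), for large $n$ the map $\nabla\Lambda_n$ has an inverse $\ell_n$ on $\mathcal K$, and $\ell_n\to\nabla I$ in $C^1(\mathcal K)$. Both maps vanish at $0$, so
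$$\sup_{0\ne y\in\mathcal K}\frac{|\ell_n(y)-\nabla I(y)|}{|y|}\to0.\tag{14}$$

**Lemma 6 (Entrance).** *There are constants $\eta>0$ and $D_1\ge1$ with the following property. For every $\varepsilon>0$ there are arbitrarily large $t_0$ such that, for all large $n$, some anchor satisfies $|b-\sqrt{nt_0}\,z|\le\varepsilon\sqrt{nt_0}$ and has $(2\eta,D_1)$-regular profiles at round $t_0$.*

*Proof.* We first treat the Gaussian loop with all temperatures zero. We use monotone quantiles, an idea from Arieli and Babichenko (2016). Fix $i$. Let $F_t$ and $s_t$ be the distribution function and standard deviation of $X_i$ under $p_t$, and let $h_t$ be its curator's win probability in round $t$.

Put $\alpha=1/(2N^3)$, and define $y_t$ by $F_t(y_t)=\alpha$. This quantile is within $Cs_t$ of the mean, so $y_t/\sqrt t\to z_i$. By (7),
$$N^3F_{t+j}(y_t)\le2^{-2^j}.\tag{15}$$
In particular $F_{t+1}(y_t)\le\alpha/2$, so (G2) gives $y_{t+1}-y_t\ge cs_{t+1}$. Hence $\sum_{t\le T}s_t\le C\sqrt T$.

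For $t\ge1$, on the unit interval to the right of the mean we have $(\log\rho)'\ge-\psi'\ge-C\sqrt t$. The density at the mean is therefore at most $C\sqrt t$. By (G2), $s_t\ge c/\sqrt t$. Thus $y_t-y_l\ge c(t-l)/\sqrt T$ for $l<t\le T$.

For $l<t$ we have $h_l(y_t)\ge h_l(y_{l+1})\ge\alpha/N$, because $F_{l+1}\le Nh_l$. Consequently,
$$-\log h_l(y_t)\le C\big(1-F_l(y_t)\big)\le Ce^{-c(y_t-y_l)/s_l}.$$
Summing over $t$ and then over $l$ gives
$$\sum_{t\le T}-\log g_{i,t}(y_t)\le C\sqrt T\sum_{l<T}s_l\le CT.$$
For fixed $j$ we also have $\sum_{j\le t\le T}(y_t-y_{t-j})\le Cj\sqrt T$. By Markov's inequality, for every large $T$ some $t\in[T/2,T]$ satisfies, for all curators at once,
$$g_{i,t}(y_t)\ge e^{-C'},\qquad y_t-y_{t-j}\le C'j/\sqrt T.$$
Here $C'$ is independent of $j$ and $T$.

By (15), $g_{i,t}(y_{t-j})\le NF_{t-1}(y_{t-j})\le2^{-2^{j-1}}$. Concavity then shows that, to the left of $y_{t-j}$, the slope of $\log g_{i,t}$ is at least
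$$\frac{2^{j-1}\log2-C'}{C'j}\sqrt T.$$
Let $y$ be the vector of the $m$ quantiles at this round, and put $\mu=Ay=\sqrt t\,(Az+o(1))>0$. Fix $j$ so large that the slope exceeds $2\mu_i$. Then $g_{i,t}(y_i+u/\mu_i)\le D'e^{2u}$ for all $u$, with $D'\ge1$ independent of $T$. Choose such a round as $t_0$, with $T$ so large that $|y/\sqrt{t_0}-z|\le\varepsilon$.

Now consider the loop of length $n$, with $t_0$ fixed. Assumption 1(i) gives $X/\sqrt n\Rightarrow\mathcal N(0,\Sigma)$ under $p_0$, and the rescaled temperatures $\sigma_i/\sqrt n$ tend to zero. By induction over the finitely many steps, the rescaled laws converge weakly to those of the Gaussian loop, and the rescaled win probabilities converge uniformly. Uniformity holds because the limits are continuous distribution functions.

Take $b=\sqrt n\,y$ and $\lambda=\ell_n(b/n)$, so that $\sqrt n\lambda\to\mu$. The profiles converge uniformly to those just bounded. It remains to control their far left tails. By (5) and Chernoff's bound, for every fixed $\theta>0$ and large $n$, the first win probability of curator $i$ at $\sqrt n\,v$ is at most $C_\theta e^{\theta v}$ for $v\le0$. So $\gamma_i(u)\le e^{2u}$ for $u\le-V$, with $V$ independent of $n$. Uniform convergence handles $[-V,0]$. The lemma follows with $\eta=e^{-C'}/3$ and $D_1=2D'$. □

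Keep this $\eta$. Fix $B>0$, and put $\bar\sigma=\max(1,B\max_i\sigma_i)$ and $a=1/(2\bar\sigma)$.

Given an $(\eta,D)$-regular $\gamma$, its *solo loop* is the one-curator loop on $\mathbb R$ started from the density $\gamma(u)e^{-u}/Z$. The normalizer satisfies $\eta\le Z\le D+1$. Let the pool size be $K=e^w$, let the temperature be at most $\bar\sigma$, and let $h_s$ be the win probabilities. After $s$ steps the density is
$$\gamma^{(s)}(u)\,e^{\beta_s-u},\qquad\text{where }\gamma^{(s)}=\gamma h_0\cdots h_{s-1},\quad\beta_s=sw-\log Z.\tag{16}$$

**Lemma 7 (The Solo Loop Restores Regularity).** *For $u\ge0$, we have $1-h_s(\beta_s+u)\le2Ke^{-au}$. Moreover, there is a constant $D_0\ge1$, independent of $D$ and $\gamma$, such that for all $L\ge L_0(D)$,*
$$\gamma^{(L)}(\beta_L+u)\le D_0e^{2u}\quad\text{for all }u.$$

*Proof.* By (16), the mass above $\beta_s+u$ is at most $e^{-u}$. The first claim follows from (5).

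Choose $u_0\ge0$ with $\sum_{j\ge1}2Ke^{-a(u_0+jw)}\le\frac12$. Once $\beta_s\ge0$, the first claim gives $\gamma^{(s)}(\beta_s+u_0)\ge\eta/2$. The mass above $\beta_s$ is then at least $c_0=\eta e^{-u_0}/2$.

Choose $j$ with $(1-c_0)^{K^j}<K^{-3}/2$. Apply the third inequality of (5) $j$ times and then the first, with $d$ sufficiently large. This gives a constant $d_1$, independent of $D$, such that
$$h_s(\beta_s-d_1)\le K^{-3}\quad\text{for all }s\ge s_0(D).$$

Let $u\le0$. Then $h_s(\beta_L+u)\le K^{-3}$ whenever $s_0\le s<L$ and $(L-s)w\le-u-d_1$. If every $s\in[s_0,L)$ qualifies, then for large $L$,
$$\gamma^{(L)}(\beta_L+u)\le De^{2\beta_L+2u}K^{-3(L-s_0)}\le D\eta^{-2}K^{3s_0-L}e^{2u}\le e^{2u}.$$
Otherwise at least $(-u-d_1)/w-1$ indices qualify, and $\gamma^{(L)}(\beta_L+u)\le K^3e^{3(u+d_1)}$. So $D_0=K^3e^{3d_1}$ works. The case $u>0$ is trivial. □

The next lemma combines exponential tilting (Bahadur and Ranga Rao, 1960) with the Fourier method for local limit theorems (Breiman, 1968, Chapter 10).

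**Lemma 8 (Decoupling).** *Fix $D$ and $L$. Suppose an anchor with $|\lambda|\le B$ has $(\eta,D)$-regular profiles at round $t$, and put $R=\sqrt n\min_i\lambda_i$. Let $\hat h_{i,s}$ be the true win probability of curator $i$ in round $t+s$, as a function of $U_i$. Let $h_{i,s}$ be the win probability in the solo loop of $\gamma_i$, with pool size $K_i$ and temperature $\sigma_i\lambda_i$. Then, uniformly over all such anchors and rounds,*
$$\max_{i,\ s<L}\|\hat h_{i,s}-h_{i,s}\|_\infty\to0\quad\text{as }R\to\infty.\tag{17}$$
*For large $R$, all $s<L$ and all $v\ge0$,*
$$p_{t+s}(|U_i|>v)\le C_{D,L}e^{-v},\qquad\hat h_{i,s}(-v)+1-\hat h_{i,s}(v)\le C_{D,L}e^{-av}.\tag{18}$$

*Proof.* Note that $R\to\infty$ forces $n\to\infty$. Put $H=\nabla^2\Lambda(\lambda)$. Let $\nu$ be the law of $U$ under $\pi_\lambda$, multiplied by $(2\pi)^{m/2}\sqrt{\det H}\prod_i(\lambda_i\sqrt n)$. We first show that $\nu$ converges vaguely to Lebesgue measure and gives uniformly bounded mass to unit cubes. By passing to subsequences, we may assume that $\lambda$ converges.

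Let $\varphi$ be continuous and integrable, with compactly supported Fourier transform. With $\xi_i=\theta_i/(\lambda_i\sqrt n)$, Fourier inversion gives
$$\int\varphi(u-v)\,\nu(du)=\frac{\sqrt{\det H}}{(2\pi)^{m/2}}\int\hat\varphi(\xi)\,e^{-\mathrm i\langle\xi,v\rangle}\,\mathbb E_{\pi_\lambda}e^{\mathrm i\langle\theta,X-b\rangle/\sqrt n}\,d\theta.$$
On the support of the integrand, $\theta/\sqrt n$ is bounded. Assumption 1(ii) therefore dominates the characteristic function by $Ce^{-c|\theta|^2}$. Taking $\varphi$ above the indicator of a unit cube gives the bound on cubes.

By Assumption 1(i), the moment generating function of $(X-b)/\sqrt n$ under $\pi_\lambda$ tends to that of a Gaussian with covariance $\lim H$. At $v=0$, dominated convergence gives $\int\varphi\,d\nu\to\int\varphi\,du$. Apply this to $\varphi(u)e^{\mathrm i\langle\omega,u\rangle}$, for one strictly positive such $\varphi$ and every $\omega$. Lévy's continuity theorem then gives vague convergence.

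By (4), the law of $U$ under $p_t$ is proportional to $\prod_i\gamma_i(u_i)e^{-u_i}\,\nu(du)$, and $\gamma_i(u)e^{-u}\le De^{-|u|}$. Uniformly over regular profiles and nondecreasing $\varphi_i:\mathbb R\to[0,1]$,
$$\int\prod_i\varphi_i(u_i)\gamma_i(u_i)e^{-u_i}\,\nu(du)-\prod_i\int\varphi_i(u)\gamma_i(u)e^{-u}\,du\to0.\tag{19}$$
Indeed, the bound on cubes lets us truncate to a large box. There, each monotone function $\varphi_i\gamma_i$ lies between two step functions on a fixed grid, whose integrals differ by at most the mesh. Vague convergence applies to each of the finitely many cells.

We prove (17) by induction over the $mL$ steps. In (19), let $\varphi_i$ be the product of the true win probabilities of curator $i$ since round $t$, possibly multiplied by the indicator of $(v,\infty)$. By the induction hypothesis, these products are uniformly close to their solo counterparts. The solo normalizers are at least $\eta K_i^{-L}$. So every true marginal distribution function is uniformly close to the solo one, and (6) completes the step.

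The normalizer at round $t$ is at least $\eta^m/2$ for large $R$. The bound on cubes gives the first estimate in (18) at $s=0$. Every distribution in the next $L$ rounds is at most $N^Lp_t$. Together with (5), this gives the rest of (18). □

**Proof of Theorem 2.** *Choice of constants.* Fix $\tau_2\in(\tau_1,\tau^*)$ and a compact convex neighbourhood $\mathcal K\subset\Omega$ of $x([0,\tau_2])$. Let $B$ bound $|\ell_n|$ on $\mathcal K$ for large $n$. By Lemma 2,
$$c_1\sqrt\tau\le\lambda_i(\tau)\le C_1\sqrt\tau\quad\text{on }(0,\tau_2].$$
Choose the remaining constants in this order:

1. A number $u_1\ge0$, specified below in terms of $a$, $c_1$, $C_1$ and the pool sizes.
2. $D=\max(D_1,2D_0e^{2u_1})$, where $D_0$ is valid for every curator.
3. An arbitrary small $\zeta>0$, and then $\varepsilon\le\frac12$ with $5C_{\mathcal K}\varepsilon^2\le\zeta^2$.
4. $L\ge L_0(D)$ with $u_1+\log((D+1)/\eta)\le\varepsilon Lw_i/2$ for all $i$.
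5. A large $t_0\ge L$ from Lemma 6, and finally a large $n$.

Below, $o(1)$ denotes an error that the last choice makes as small as needed, uniformly over blocks.

Put $t_j=t_0+jL$, and let $(b^0,\lambda^0)$ be the anchor of Lemma 6. Given the anchor at $t_j$, let $\beta^j_i$ be the value of $\beta_L$ in the solo loop of the $i$th profile. Define
$$b_i^{j+1}=b_i^j+\frac{\beta_i^j+u_1}{\lambda_i^j},\qquad\lambda^{j+1}=\ell_n(b^{j+1}/n).$$
We show by induction that, as long as $t_j\le\tau_2n$:

(a) $|b^j-n\,x(t_j/n)|\le\zeta\sqrt{nt_j}$;

(b) the profiles at round $t_j$ and anchor $(b^j,\lambda^j)$ are $(\eta,D)$-regular.

For small $\zeta$, statement (a) keeps $b^j/n$ at a fixed distance from the complement of $\mathcal K$. With (14), it also gives
$$\tfrac12c_1\sqrt{t_j/n}\le\lambda_i^j\le2C_1\sqrt{t_j/n}.\tag{20}$$
So Lemma 8 applies, with $R\ge\frac12c_1\sqrt{t_0}$, at every anchor satisfying (a) and (b). Lemmas 2 and 6 give both statements for $j=0$, with $2\varepsilon$ in place of $\zeta$. Assume them for all $j\le J$.

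*Position.* By the choice of $L$, for $j\le J$,
$$|\beta_i^j+u_1-Lw_i|\le\varepsilon Lw_i/2.\tag{21}$$
Hence $|b^{j+1}-b^j|/n\le C(L/t_j)\sqrt{t_j/n}$. By (14) and (20), on the segment from $b^j/n$ to $b^{j+1}/n$ the $i$th coordinates of $\nabla I$ and $\ell_n$ both equal $\lambda_i^j(1+o(1))$. The polygonal path through the points $(t_j/n,b^j/n)$, for $j\le J+1$, is therefore an $\varepsilon$-path in $\mathcal K$. Lemma 1 bounds its squared distance from $x(\tau)$ by $5C_{\mathcal K}\varepsilon^2\tau$. This proves (a) for $J+1$.

*Upper bound on the new profile.* Fix $i$. Let $\gamma$ be its profile at $t_J$, and put $\hat\gamma=\gamma\prod_{s<L}\hat h_{i,s}$. The new profile is
$$u\mapsto\hat\gamma(\beta_i^J+u_1+\kappa u),\qquad\kappa=\lambda_i^J/\lambda_i^{J+1}=1+o(1).$$
By (18), $\hat\gamma(v)\le DC_{D,L}e^{(2+a)v}$ for $v\le0$. We may assume $\kappa(2+a)\ge2+a/2$. The new profile is then at most $e^{2u}$ for $u\le-V$, where $V$ is independent of $t_0$, $n$ and $J$. On $[-V,0]$, Lemma 7 and (17) bound it by
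$$D_0e^{2u_1+2\kappa u}+o(1)\le De^{2u}.$$
For $u>0$ the bound is trivial.

*Lower bound on the new profile.* Put $C_2=\max_i4K_i/(aw_i)$. In every block $j\le J$,
$$\sum_{s<L}\Big(1-\hat h_{i,s}(\beta_i^j+u_1+v)\Big)\le C_2e^{-au_1}e^{-av/2}\quad\text{for }v\ge0.\tag{22}$$
For $v$ above a threshold independent of $t_0$, $n$ and $j$, this follows from (18). Below the threshold, Lemma 7 bounds the solo sum by $\frac12C_2e^{-a(u_1+v)}$, and (17) controls the difference.

In block $j$, the point $b_i^{J+1}$ corresponds to $v=v_j:=\lambda_i^j(b_i^{J+1}-b_i^{j+1})$. We have $t_l\le2t_j$ for $l\le2j+1$. So (20) and (21) give
$$v_j\ge c\sum_{l=j+1}^J\sqrt{t_j/t_l}\ge c'\min(J-j,\ j+1),$$
where $c'$ depends only on $c_1$, $C_1$ and the pool sizes. Thus $\sum_{j\le J}e^{-av_j/2}\le C_3$, with $C_3$ depending only on $a$ and $c'$. We specify $u_1$ by requiring $C_2C_3e^{-au_1}\le\frac12$.

By (22), the product of all win probabilities of curator $i$ since round $t_0$, evaluated at $b_i^{J+1}$, is at least $\frac12$. Therefore
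$$g_{i,t_{J+1}}(b_i^{J+1})\ge\tfrac12\,g_{i,t_0}(b_i^0)\ge\eta.$$
This proves (b) and closes the induction.

*Conclusion.* Let $t_j\le t<t_{j+1}$ with $t\le\tau_1n$. By (a), (18), (20) and (3),
$$\mathbb E_{p_t}|X-n\,x(t/n)|\le\zeta\sqrt{nt}+C'_{D,L}\sqrt{n/t}.$$
Since $t\to\infty$ and $\zeta$ is arbitrary, the first claim of (i) follows. Lemma 2 gives the second.

For (ii), use (13) with $\lambda=\lambda(t/n)=O(\sqrt{t/n})$. The functions $\Lambda_n$ and $\Lambda$ vanish at $0$ together with their gradients, so $n\Lambda_n(\lambda)=n\Lambda(\lambda)+o(t)$. By (i), the last two terms of (13) sum to $-nI(x(t/n))+o(t)=-Wt+o(t)$. Since $\mathrm{KL}(p_t\|p_0)\le Wt$, part (ii) follows. □

We record one more consequence of (a), (18) and (20). For fixed $0<\tau_0<\tau_1<\tau^*$ and $\delta>0$, there is $c>0$ such that, for all large $n$,
$$p_t\big(|X/n-x(t/n)|\ge\delta\big)\le e^{-cn}\quad\text{for }\tau_0n\le t\le\tau_1n.\tag{23}$$

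### A.4 The Endpoint and Misreporting

**Proof of Theorem 3.** For every $\lambda$,
$$I(\nabla\Lambda(\lambda))=\lim_nn^{-1}\mathrm{KL}(\pi_\lambda\|p_0)\le C_0.$$
So $\tau^*\le C_0/W$. The path is monotone and bounded, so $x^*$ exists. For $y\in\Omega$, convexity gives
$$\langle\lambda(\tau),y-x(\tau)\rangle\le I(y)-I(x(\tau))\le C_0.$$
By Lemma 2, there is a sequence $\tau\uparrow\tau^*$ along which $|\lambda(\tau)|\to\infty$ and $\lambda(\tau)/|\lambda(\tau)|$ converges to a unit vector $e\ge0$. Dividing by $|\lambda(\tau)|$ shows that $x^*$ maximizes $\langle e,\cdot\rangle$. This proves (i).

Fix $\delta>0$, and choose $0<\tau_0<\tau_1<\tau^*$ with $x_i(\tau_0)\ge x_i^*-\delta$ for all $i$. By (23) and (5), in each round between $\tau_0n$ and $\tau_1n$, the win probability of curator $i$ at $n(x_i^*-3\delta)$ is at most $e^{-c'n}$. For $t>\tau_1n$, formula (4) gives
$$p_t\big(X_i\le n(x_i^*-3\delta)\big)\le e^{Wt-c''n^2}.$$
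This tends to zero when $t=o(n^2)$. At zero temperature, (23) and (7) show that the same probability tends to zero uniformly over all $t>\tau_1n$.

Every output satisfies $\langle\lambda,X/n\rangle\le\Lambda_n(\lambda)+C_0$ for all $\lambda$. So every limit point of $X/n$ has $I\le C_0$ and lies in $\overline\Omega$. Any weak limit of the law of $X/n$ is thus carried by $\{y\in\overline\Omega:y\ge x^*\}$, which equals $\{x^*\}$ by efficiency. Since $X/n$ is bounded, (ii) follows. □

**Proof of Corollary 4.** Nondegenerate Gaussianity and Assumption 1 are preserved by invertible linear changes of the reward vector. Consider the true reward vector $y=\sqrt{2W}(1,\varrho)$, for which $Ay=(\sqrt{2W},0)$. In the reported coordinates $(r_O',r_P)$, this point and its gradient become
$$z'=\sqrt{2W}\Big(\frac{w_O}W,\ \varrho\Big),\qquad A'z'=\sqrt{2W}\Big(1,\ \frac{w_P}{\varrho W}\Big),$$
where $A'$ is the inverse covariance of the reported rewards. These vectors are positive and satisfy (2). So $z'$ is the Nash point of the reports, and Theorems 1 and 2 give convergence of the true rewards to $y$.

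The point $y$ uniquely maximizes the Owner's coordinate on the ellipsoid. It differs from the sincere Nash point $z$, because $(Az)_P>0=(Ay)_P$. □

### A.5 Markov Sources

Let $p_0$ be the law of a path $(a_0,\dots,a_n)$ of a finite Markov chain with a fixed initial law and a primitive transition matrix $P$. Let $X$ be $\sum_{k=1}^n\phi(a_{k-1},a_k)$ minus its mean. Call $\phi$ *non-lattice* if there are no $\omega\ne0$, constant $\alpha$ and function $f$ such that
$$\langle\omega,\phi(a,b)\rangle\equiv\alpha+f(b)-f(a)\pmod{2\pi}\quad\text{whenever }P(a,b)>0.\tag{24}$$

Assumption 1 then follows by the standard spectral method (Hennion and Hervé, 2001), which we recall. Put $P_\xi(a,b)=P(a,b)e^{\langle\xi,\phi(a,b)\rangle}$. For real $\xi$, the Perron eigenvalue of this matrix is simple and dominant. In a complex neighbourhood of each real point, the uncentred moment generating function therefore equals
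$$c(\xi)\,e^{n\widetilde\Lambda(\xi)}\big(1+O(\vartheta^n)\big),$$
with $c\ne0$ and $\widetilde\Lambda$ analytic and $\vartheta<1$. After centring, this gives the convergence in (i).

The Hessian is the asymptotic covariance under the tilted chain. It is degenerate in a direction $\omega$ only if (24) holds with equality, so it is positive definite. Taylor expansion now gives (ii) for small $\omega$. For other $\omega$, Wielandt's theorem says that $P_{\lambda+\mathrm i\omega}$ has strictly smaller spectral radius than $P_\lambda$ unless (24) holds. Compactness makes the resulting exponential decay uniform, which completes (ii).

The two boundedness hypotheses of Theorem 3 are immediate once paths of probability zero are discarded.

Finally, take i.i.d. tokens with at least $m+2$ letters of positive probability and token rewards $\phi(b)$. Setting $a=b$ in (24) forces $\langle\omega,\phi(b)-\phi(b_0)\rangle\in2\pi\mathbb Z$ for all $b$. For almost every $\phi$, the first $m$ differences leave countably many choices of $\omega$, and one more difference excludes all nonzero ones. So $\phi$ is non-lattice.

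In this case $\overline\Omega$ is the convex hull of the centred token rewards. Let $x^*$ maximize $\langle e,\cdot\rangle$, where $e\ge0$ has nonempty support $S$, and let $y\in\overline\Omega$ satisfy $y\ge x^*$. Then $y$ and $x^*$ agree on $S$, and both are convex combinations of the tokens that maximize $\langle e,\phi\rangle$. For almost every $\phi$, the token rewards are in general position in every coordinate projection. The $S$-projections of the maximizing tokens lie in one hyperplane, so they are affinely independent. The two convex combinations therefore coincide, and $y=x^*$. Thus $x^*$ is Pareto efficient. □
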